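\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\dhat}{\hat d}
\newcommand{\Phat}{\widehat\Phi}
\newcommand{\Fhat}{\widehat F}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\newcommand{\Dv}{\Delta_{\mathrm v}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Phylogenetic Forests without Local Trees:\\
Copying the Far, Cutting at the Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Mossel and Roch proved that the long, shallow edges of an arbitrary
phylogeny can be recovered, as an almost disjoint forest, from distances that
are accurate only at short range. We give a simpler proof of their theorem,
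with the same constants. The original proof reconstructs small pieces of the
tree and extends their bipartitions to the other leaves. We need neither step.
One induction locates every leaf of a cluster, however remote, along a given
short path, and the edges appear as gaps between these positions. The running
time drops from $O(n^4)$ to $O(n^2\log n)$.
\end{abstract}

\section{Introduction}

A \emph{phylogeny} records how a set of living species descended from common
ancestors. Distance methods infer it from estimates of the pairwise distances
between the species, obtained by comparing molecular sequences. With sequences
of limited length, two kinds of branches escape detection:
\begin{itemize}
\item[a)] \emph{[Short Branches]} Their effect on the distances is smaller than
the noise.
\item[b)] \emph{[Deep Branches]} They affect only large distances, which cannot
be estimated reliably.
\end{itemize}
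The guarantees of Erd\H{o}s et al.~\cite{ESSW99} apply when neither kind is
present. Daskalakis, Mossel and Roch~\cite{DMR11} showed how to tolerate both.
For every phylogeny, their algorithm returns a correct forest in which short
branches may be contracted and deep ones pruned.

This paper gives a short, self-contained proof of that theorem. The statement is
in Section~\ref{sec:main}, and the two proofs are compared in
Section~\ref{sec:discussion}.

\subsection{What is to be reconstructed?}

Definitions~\ref{def:distortion}--\ref{def:disjoint} are those used
in~\cite{DMR11}.

\paragraph{The input.}
A phylogeny $T$ is a tree with leaf set $L=\{1,\ldots,n\}$, edge lengths
$\lambda_e>0$, and no vertex of degree $2$. We write $[x,y]$ for the path
between vertices $x$ and $y$, and $d(x,y)$ for its length.

\begin{definition}[Distorted Metric~\cite{KZZ03,Mos07}]\label{def:distortion}
A symmetric map $\dhat:L\times L\to[0,+\infty]$ is a
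\emph{$(\tau,M)$-distortion} of $d$ if $|\dhat(u,v)-d(u,v)|<\tau$ whenever
$\min\{d(u,v),\dhat(u,v)\}<M+\tau$.
\end{definition}

\paragraph{Contraction and pruning.}
For $C\subseteq L$, the \emph{restriction} $T|_C$ is the union of the paths
between leaves of $C$, with vertices of degree $2$ suppressed and the lengths of
merged edges added. The \emph{chord depth} of an edge and the \emph{vertex
depth} of a vertex are
\[
\Dc(e)=\min\{d(u,v): u,v\in L,\ e\in[u,v]\},\qquad
\Dv(x)=\min\{d(u,x):u\in L\}.
\]

\begin{definition}[Contracted Subforest]
Delete every edge of $T$ with $\Dc(e)\ge D$, and group the leaves by connected
component into sets $L_1,\ldots,L_p$. The forest $F_{\eps,D}(T)$ consists of the
trees $T|_{L_j}$ with their edges of length at most $\eps$ contracted.
\end{definition}
Contracting a pendant edge moves its leaf label to the merged vertex. We still
call the set of labels of a contracted tree its leaf set.

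\paragraph{Path-disjointness.}
Distinct trees of the output may overlap in $T$, but only far from the leaves
and only on short edges.

\begin{definition}[Approximate Path-Disjointness]\label{def:disjoint}
A forest with disjoint leaf sets $C_1,\ldots,C_q\subseteq L$ is
\emph{$(\eps,D)$-path-disjoint} if the following holds for all $i\ne j$,
$a,b\in C_i$ and $a',b'\in C_j$. Each vertex $z$ of $T$ common to $[a,b]$ and
$[a',b']$ has $\Dv(z)\ge D/2$, and each common edge $e$ has $\lambda_e\le\eps$.
\end{definition}

\paragraph{Refinement.}
The output may be pruned and contracted less than $F_{\eps,D}(T)$ is, but it may
not contain a false edge.

\begin{definition}[Refinement]\label{def:refinement}
A forest whose leaf sets $C_1,\ldots,C_q$ partition $L$ is a \emph{subforest of
$T$ refining $F_{\eps,D}(T)$} if:
\begin{enumerate}
\item[\textup{(R1)}] each leaf set of $F_{\eps,D}(T)$ is contained in some
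$C_i$;
\item[\textup{(R2)}] for each $i$, the tree on $C_i$ is obtained from
$T|_{C_i}$ by contracting some edges, all of length at most $\eps$.
\end{enumerate}
\end{definition}
The word ``refinement'' is not formally defined in~\cite{DMR11}. We take its
meaning from the proof given there, which derives it from Proposition~1, for
(R1), and Proposition~8, which is (R2). (Numbers refer to the arXiv version.)
When $C_i$ is itself a leaf set of $F_{\eps,D}(T)$, condition (R2) gives the
usual refinement of trees. When $C_i$ is larger, a stricter reading is
conceivable. Section~\ref{sec:tight} shows that no algorithm can satisfy it.

\subsection{Main result and corollaries}\label{sec:main}

\paragraph{Main result.}
The following is Theorem~1 of~\cite{DMR11}, with a better running time. The
parameters $\tau,M,m$ are given to the algorithm and may depend on $n$ in any
way. Time is counted in arithmetic operations and comparisons.

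\begin{theorem}[Main Result]\label{thm:main}
Let $\tau>0$ and $3\tau<m<\frac12(M-3\tau)$. There is an algorithm that, given
any $(\tau,M)$-distortion of the metric of any phylogeny $T$ on $n$ leaves,
returns in time $O(n^2\log n)$ a forest $\Fhat$ such that:
\begin{enumerate}
\item \textup{[Approximate Path Disjointness]} $\Fhat$ is
$(2\tau,m-3\tau)$-path-disjoint;
\item \textup{[Depth Guarantee]} $\Fhat$ is a subforest of $T$ refining
$F_{4\tau,m-\tau}(T)$.
\end{enumerate}
\end{theorem}

\paragraph{Single edges.}
An edge with $\Dc(e)<m-\tau$ lies on a path between two leaves on which nothing
is pruned. So (R1) and (R2) give the following.

\begin{corollary}[Long, Shallow Edges]
Every edge $e$ of $T$ with $\lambda_e>4\tau$ and $\Dc(e)<m-\tau$ is part of an
edge of some $T|_{C_i}$ that is present in $\Fhat$.
\end{corollary}

\paragraph{Tree case.}
If no edge is pruned, (R1) allows only one leaf set.

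\begin{corollary}[Tree Case]
If all edges of $T$ have chord depth less than $m-\tau$, then $\Fhat$ is a
single tree. If they are also longer than $4\tau$, it has the topology of $T$.
\end{corollary}

\subsection{Related work}

Reconstruction from short distances goes back to Erd\H{o}s et
al.~\cite{ESSW99}. Mossel~\cite{Mos07} and Daskalakis et al.~\cite{DHJ06} handle
deep edges by returning a forest, but their depth guarantees need the edges to
be long enough. Gronau, Moran and Snir~\cite{GMS12} contract short edges, with a
guarantee that depends on the depth of the whole tree.

The only earlier proof of Theorem~\ref{thm:main} known to us is the original
one. For each close pair of leaves, a routine called \textsc{Mini Contractor}
finds bipartitions of a ball around the pair. A second routine,
\textsc{Extender}, then assigns the remaining leaves to the sides of each
bipartition by a graph search. Roch and Wang~\cite{RW17} follow the same plan
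for circular networks.

Several of our ingredients come from~\cite{DMR11}: the clusters, the ordering of
leaves along a path with a cut at each jump of $2\tau$, and the triangle
inequality behind the condition $2m+3\tau<M$. Our proof of path-disjointness is
a compact form of theirs. Reaching remote leaves by short hops is also the idea
of the extension step in~\cite{DMR11,RW17}, where the hops carry the side of a
bipartition. Spanning trees on the observed vertices guide the algorithms of
Choi et al.~\cite{CTAW11}. The nearest-leaf map in
Proposition~\ref{prop:clusters} is their ``surrogate'' map, which Mehlhorn
used earlier for Steiner trees~\cite{Meh88}; see also~\cite[Lemma~4]{RW17} for a
related connectivity statement.

\subsection{Discussion of the results}\label{sec:discussion}

The new step is to let the hops carry a \emph{number}, before any bipartition is
formed. Fix a close pair $u,v$, and consider the point at which a leaf $w$
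attaches to $[u,v]$. If $w$ is near $u$ and $v$, the position of this point can
be measured. If $w$ is far, a short hop from $w$ cannot touch $[u,v]$, so it
leads to a leaf with \emph{exactly} the same position. Positions can therefore
be copied along any number of such hops with no additional error. This removes
most of the original argument.
\begin{itemize}
\item \emph{No local trees.} In~\cite{DMR11}, a bipartition of a ball must be
matched with a unique edge of the larger tree. This takes a bound on the chord
depth of each cluster and a proof that the ball contains a witness from each
subtree hanging off $[u,v]$ (Propositions~2, 3 and~5 there). Here every leaf of
the cluster has a position, so there is nothing to match.
\item \emph{No extension of bipartitions.} Our bipartitions cover the whole
cluster from the start. \textsc{Extender}, its modified graphs and its analysis
(Propositions~6 and~7 there) give way to the copying rule.
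\end{itemize}
In all, Propositions~2--8 of~\cite{DMR11} are replaced by one induction
(Proposition~\ref{prop:positions}) and one comparison of gaps
(Proposition~\ref{prop:gaps}). See Table~\ref{tab:comparison}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & \cite{DMR11} & This paper\\
\hline\hline
Pairs examined & up to $n(n-1)/2$ & at most $n-1$\\
\hline
Local trees and witnesses & yes & no\\
\hline
Extension of bipartitions & yes & no\\
\hline
Running time & $O(n^5)$, refined to $O(n^4)$ & $O(n^2\log n)$\\
\hline
\end{tabular}
\caption{The two approaches to Theorem~\ref{thm:main}.}\label{tab:comparison}
\end{table}

\subsection{Organization}

Section~\ref{sec:algorithm} states the algorithm and Section~\ref{sec:analysis}
proves it correct. Section~\ref{sec:tight}, which the proof does not use,
concerns the meaning of refinement. Section~\ref{sec:implementation} bounds the
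running time.

\section{Algorithm}\label{sec:algorithm}

For a real function $f$ on a finite set $C$ and a nonempty set $A\subsetneq C$,
let
\[
\gap_f(A)=\min_{w\in C\setminus A}f(w)-\max_{w\in A}f(w).
\]
The sets with positive gap are found by sorting $C$ according to $f$: they are
the initial segments after which $f$ jumps.

\begin{itemize}
\item \textbf{Pre-Processing: Leaf Clustering.} Join distinct leaves $u,v$ when
$\dhat(u,v)<m$, and take any spanning forest $S$ of this graph. Call the vertex
sets of its components \emph{clusters}, and the edges of $S$ \emph{links}.

\item \textbf{Main Loop.} For each cluster $C$ and each link $(u,v)$ in $C$,
taken in either orientation:
\begin{itemize}
\item \textbf{Positions.} Root the tree of $S$ on $C$ at $u$, and let $w'$
denote the parent of $w$. Going down from the root, set
\begin{equation}\label{eq:rule}
\Phat(w)=
\begin{cases}
\frac12\bigl(\dhat(u,w)-\dhat(v,w)\bigr)
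  &\text{if }\dhat(u,w),\,\dhat(v,w)<M,\\[2pt]
\Phat(w')&\text{otherwise.}
\end{cases}
\end{equation}
\item \textbf{Gaps.} Record every bipartition $\{A,C\setminus A\}$ with
$\gap_{\Phat}(A)\ge2\tau$.
\end{itemize}

\item \textbf{Output.} For each cluster, return the tree whose edges induce the
recorded bipartitions. These trees form $\Fhat$.
\end{itemize}

The root falls under the first case of~\eqref{eq:rule}, because
$\dhat(u,u)<\tau$ and $\dhat(u,v)<m$. Thus $\Phat$ is defined on all of $C$.

In the last step, an edge \emph{induces} the bipartition of the leaves given by
its two sides. It is classical that the bipartitions induced by any set of edges
of a phylogeny determine the tree obtained by contracting all other
edges~\cite{Bun71,Mea81}. The construction is recalled in
Section~\ref{sec:implementation}.

\section{Analysis of the Algorithm}\label{sec:analysis}

The hypotheses of Theorem~\ref{thm:main} are in force in this section. In
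particular, $2m+3\tau<M$.

\subsection{Leaf clustering: Keeping shallow parts together}

By Definition~\ref{def:distortion}, $\dhat<m$ implies $d<m+\tau$, and $d<m-\tau$
implies $\dhat<m$. Hence
\begin{align}
d(u,v)&<m+\tau &&\text{if $(u,v)$ is a link,}\label{eq:link}\\
d(u,v)&\ge m-\tau &&\text{if $u$ and $v$ are in different clusters.}
\label{eq:apart}
\end{align}

\begin{proposition}[Leaf Sets]\label{prop:clusters}
Each leaf set of $F_{4\tau,m-\tau}(T)$ lies in one cluster.
\end{proposition}
\begin{proof}
For each vertex $x$ of $T$ choose a nearest leaf $\ell(x)$. For every edge
$e=(x,y)$,
\[
d(\ell(x),\ell(y))\le\Dv(x)+\lambda_e+\Dv(y)\le\Dc(e).
\]
If $\Dc(e)<m-\tau$, then $\ell(x)$ and $\ell(y)$ share a cluster
by~\eqref{eq:apart}. So the cluster of $\ell(x)$ is constant on each component
left by the pruning. Finally, $\ell(x)=x$ when $x$ is a leaf.
\end{proof}

\subsection{Positions: Copying without loss}

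Fix a link $(u,v)$ in a cluster $C$. A leaf $w\in C$ \emph{attaches} at the
vertex $p(w)$ of $[u,v]$ nearest to it. The paths from $w$ to $u$ and to $v$
both pass through $p(w)$, so
\begin{equation}\label{eq:position}
\Phi(w):=\tfrac12\bigl(d(u,w)-d(v,w)\bigr)=d(u,p(w))-\tfrac12d(u,v).
\end{equation}

\begin{proposition}[All Positions Are Accurate]\label{prop:positions}
For every $w\in C$, we have $|\Phat(w)-\Phi(w)|<\tau$.
\end{proposition}
\begin{proof}
We use induction down from the root. In the first case of~\eqref{eq:rule}, both
distances have error less than $\tau$, and the claim follows.

In the second case, the paths $[w,w']$ and $[u,v]$ have no common vertex.
Otherwise, for both $s=u$ and $s=v$, \eqref{eq:link} would give
\[
d(s,w)\le d(u,v)+d(w,w')<2m+2\tau,
\]
hence $\dhat(s,w)<2m+3\tau<M$, which is the first case. So $w$ and $w'$ lie in
the same subtree hanging off $[u,v]$, and $\Phi(w)=\Phi(w')$. Since also
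$\Phat(w)=\Phat(w')$, the error at $w$ equals the error at its parent.
\end{proof}

\subsection{Gaps: Reading off the edges}

\begin{proposition}[Gaps Are Edges]\label{prop:gaps}
Every bipartition recorded for a cluster $C$ is induced by an edge of $T|_C$.
Every edge of $T|_C$ longer than $4\tau$ has its bipartition recorded.
\end{proposition}
\begin{proof}
Fix a link $(u,v)$ in $C$. The vertices at which leaves of $C$ attach are
exactly the vertices of the path from $u$ to $v$ in $T|_C$, because $T|_C$ has
no vertex of degree $2$. By~\eqref{eq:position}, therefore, $\gap_\Phi(A)>0$ if
and only if $A$ is the $u$-side of an edge of that path, and then
$\gap_\Phi(A)$ is the length of the edge. By Proposition~\ref{prop:positions},
for every $A$,
\begin{equation}\label{eq:gaps}
|\gap_{\Phat}(A)-\gap_\Phi(A)|<2\tau.
\end{equation}
Thus $\gap_{\Phat}(A)\ge2\tau$ implies $\gap_\Phi(A)>0$, which is the first
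claim.

Now take an edge of $T|_C$ longer than $4\tau$. The links connect $C$, so some
link $(u,v)$ has one end on each side of it. For that link, the $u$-side $A$ has
$\gap_\Phi(A)>4\tau$, and so $\gap_{\Phat}(A)>2\tau$ by~\eqref{eq:gaps}.
\end{proof}

\subsection{Path-disjointness: Bounding the overlaps}

\begin{proposition}[Overlaps Are Deep and Short]\label{prop:disjoint}
Let $C\ne C'$ be clusters, with $a,b\in C$ and $a',b'\in C'$. Each vertex $z$
common to $[a,b]$ and $[a',b']$ has $\Dv(z)>\frac12(m-3\tau)$, and each common
edge $e$ has $\lambda_e<2\tau$.
\end{proposition}
\begin{proof}
We may assume $a\ne b$ and $a'\ne b'$, since otherwise the paths do not meet.
The union of the paths $[u,v]$ over the links in $C$ is connected and contains
$a$ and $b$, so it contains $[a,b]$. The same holds for $C'$.

Let $w$ be a leaf nearest to $z$. By symmetry, assume $w\notin C$. Choose a link
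$(u,v)$ in $C$ with $z\in[u,v]$. By~\eqref{eq:apart} and~\eqref{eq:link},
\[
2(m-\tau)\le d(w,u)+d(w,v)\le2\Dv(z)+d(u,v)<2\Dv(z)+m+\tau,
\]
which gives the first bound.

Next, choose links $(u,v)$ in $C$ and $(u',v')$ in $C'$ whose paths contain $e$,
with $u$ and $u'$ on the same side of $e$. Routing $u$ to $u'$ through one end
of $e$, and $v$ to $v'$ through the other, we get
\begin{align*}
2(m-\tau)\le d(u,u')+d(v,v')&\le d(u,v)+d(u',v')-2\lambda_e\\
&<2(m+\tau)-2\lambda_e,
\end{align*}
which gives the second.
\end{proof}

\subsection{Proof of Main Theorem}

\paragraph{Proof of Theorem~\ref{thm:main}:}
By Proposition~\ref{prop:gaps}, the output tree on each cluster $C$ exists, and
it is $T|_C$ with some edges of length at most $4\tau$ contracted. This is (R2).
Proposition~\ref{prop:clusters} is (R1), so Part~2 holds.
Proposition~\ref{prop:disjoint} is Part~1. The algorithm clearly takes
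polynomial time, and the sharper bound is checked in
Section~\ref{sec:implementation}.\hfill$\blacksquare$

\section{Tightness of the Result}\label{sec:tight}

An example in~\cite[Section~4]{DMR11} shows that the chord depth reached, about
$M/2$, is optimal up to $O(\tau)$. Here we consider a different way to
strengthen the statement. One might require, still with no false edges, that
each tree of $F_{4\tau,m-\tau}(T)$ be obtainable from a tree of $\Fhat$ by
restriction and contraction. This does not follow from
Definition~\ref{def:refinement}, because the extra leaves of a larger leaf set
may cut a long edge into short ones. In fact no algorithm, including that
of~\cite{DMR11}, can guarantee it.

Take $\tau=2$, $m=22$ and $M=51$. Build $T_0$ from a path $x_0,\ldots,x_9$ with
edges of length $1$. Join leaves $a,a'$ to $x_0$ and leaves $b,b'$ to $x_9$ by
edges of length $1$. For $1\le i\le8$, join a leaf $w_i$ to $x_i$ by an edge of
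length $19-\min\{i,9-i\}$. These eight edges have chord depth exactly
$20=m-\tau$, and all others have chord depth at most $11$. Hence
$F_{4\tau,m-\tau}(T_0)$ has a tree on $\{a,a',b,b'\}$ in which an edge of length
$9>4\tau$ separates $a,a'$ from $b,b'$.

Let the input be the exact metric of $T_0$. It is also a $(\tau,M)$-distortion
for each of the following phylogenies, whose distances differ from those of
$T_0$ by at most $1$.
\begin{itemize}
\item Shorten the pendant edge of every $w_i$ by $\frac12$. Nothing is pruned in
this phylogeny, so the output must be a single tree.
\item Contract any one edge $(x_{i-1},x_i)$. Its bipartition is false in this
phylogeny, so the output cannot contain it.
\end{itemize}
The output is thus a contraction of $T_0$ with none of its internal edges. It
does not separate $a,a'$ from $b,b'$, and the stricter requirement fails for
$T_0$.

\section{Implementation}\label{sec:implementation}

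A graph search finds $S$ in time $O(n^2)$. Consider a cluster $C$ with $k$
leaves, renumbered $1,\ldots,k$. Each of its $k-1$ links takes one traversal and
one sort, for a total of $O(k^2\log k)$.

Several links may record the same bipartition, and we avoid writing out the
repeats. Root $T|_C$ at leaf $1$, and represent each bipartition by the side
that avoids this leaf. By Proposition~\ref{prop:gaps}, each such set consists of
the leaves below an edge. Any two are therefore nested or disjoint, so a set is
determined by its size and its least element. For one link, the sets are
prefixes or suffixes of the sorted list, and two scans compute all these keys in
time $O(k)$. A $k\times k$ table marks the keys already seen. Only $O(k)$ sets
are new, since $T|_C$ has fewer than $2k$ edges, so writing them out costs
$O(k^2)$.

The tree is assembled by tree popping~\cite{Mea81}. Start with one vertex
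carrying all of $C$, and process the sets in order of decreasing size. When a
set is reached, each earlier set contains it or avoids it, so its labels sit on
one vertex. Move them to a new child of that vertex. Inclusion of sets
corresponds to ancestry of edges in $T|_C$, so the result is $T|_C$ with the
unrecorded edges contracted. This takes time $O(k^2)$. Summing over the clusters
gives $O(n^2\log n)$.

\section{Concluding remarks}

The proof also provides branch lengths: by~\eqref{eq:gaps}, the gap at which an
edge is recorded is within $2\tau$ of its length in $T|_C$. Sorting is the only
step that takes more than quadratic time. The question raised in~\cite{DMR11},
whether the trees can be made exactly disjoint, is not addressed here.

\end{document}
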